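\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\vec}{\mathbf}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\diag}{\operatorname{diag}}

\title{A sharp threshold for the Neumann series iteration in a random medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Neumann series iteration, or Born series, for the Lippmann--Schwinger equation in a three-dimensional random medium of radius $L$, discretized on a lattice with more than two points per wavelength. The potential is $L^{-1/2}$ times a smooth profile times iid real variables with mean zero, variance one and all moments finite. We prove that the spectral radius of the iteration matrix converges in probability to a constant, which is given by a radiative transfer operator with gain and does not depend on the law of the variables. This determines the coupling at which the series stops converging. Below that coupling, for a point source and a tolerance between $\exp(-L^c)$ and $1/3$, we find the number of iterations up to a bounded additive error. We also identify the outer boundary of the spectrum.
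\end{abstract}

\section{Introduction}
The Neumann series $\sum_k A^k$ originates in potential theory \cite{Neu}, and its best known descendant is the Born series of scattering theory. There $A$ is a Green's function times a potential, the $k$th term is the wave that has been scattered $k$ times, and the partial sums are produced by the iteration $\vec u_k=A\vec u_{k-1}+\vec b$. The series diverges when the medium is too large or too strong. See \cite{TK} for deterministic convergence criteria and \cite{OLV} for a modified series designed to avoid this.

Zhang and Trogdon \cite{ZT} began a probabilistic analysis of the iteration. For Hermitian random matrices with spectrum in $(-1,1)$, they derived the limit law of an upper bound on the iteration count from the laws of the extreme eigenvalues. They suggested that the convergence rate should be universal, as observed for other algorithms in \cite{DMOT}. The proofs of such statements that we know of, for example \cite{PT,CGT}, concern mean-field ensembles. The matrix of an integral equation with a random coefficient is quite different. It is far from normal, and its $n^2$ entries depend on only $n$ random variables.

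In this paper we carry out the analysis for the Born series in a weakly random medium, for the lattice model of Definition~\ref{d:model}. The spectral radius of $A$ converges to an explicit constant $\rho_*$, the same for every admissible law of the disorder, including Bernoulli. The residual after $k\le L^c$ steps from a point source has size $\rho_*^kk^{-1/4}$. This gives the halting time itself, up to $O(1)$ steps. The constant $\rho_*$ comes from the criticality condition of a medium in which waves are \emph{amplified}, even if the given medium conserves energy. The reason is that a power series feels all complex values of the coupling constant.

Square-root cancellation in the Born series of a random potential goes back to Bourgain \cite{Bou}; see also \cite{CM}. These norm estimates give sufficient conditions for convergence and do not locate a threshold. Kinetic equations for random Schr\"odinger operators were derived in \cite{Spo,EY}. The closest rigorous work is that of Black, Drogin and Hern\'andez \cite{BDH}, who analyze the resolvent of the self-adjoint Gaussian Anderson model through self-consistent equations. We take from \cite{BDH} and \cite{EKYY} the idea of closing an equation for squared resolvent entries. In physics, Goetschy and Skipetrov \cite{GS} predicted the boundary of the spectrum of a related matrix, the Green's matrix of randomly placed points, and identified it with a lasing threshold. Theorem~\ref{t:boundary} proves a statement of this kind for our model.

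Two difficulties have to be overcome. First, for complex coupling there is no a priori bound on the resolvent. We obtain one, up to the threshold, from a continuity argument and a localized form of Chatterjee's exchangeable pair method \cite{Cha}. Second, a large resolvent does not force a non-normal matrix to have a nearby eigenvalue. We produce eigenvalues without any bound on the least singular value, by showing that the tail of the Taylor series of $\log\det(I-zA)$ is anti-concentrated. Quadratic Littlewood--Offord inequalities, which we use for this, were introduced into random matrix theory in \cite{CTV}.

Section 2 describes the matrix and the halting criterion. Section 3 contains the theorems and an example. The proofs are in Section 4, except for a deterministic estimate that is proved in Appendix~\ref{a:1}.

\section{The algorithm}
\subsection{The Neumann series iteration}
Scattering by a potential $zV$ at wavenumber $\kappa$ is described by the Lippmann--Schwinger equation
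\[
u(x)=u_0(x)+z\int_{\mathbb R^3}\frac{e^{i\kappa|x-y|}}{4\pi|x-y|}V(y)u(y)\,dy .
\]
We replace the integral by a sum over the unit lattice, with a weight $g$ at the singular point. The resulting system is also Foldy's model \cite{Fol} for point scatterers on the lattice. Let $B$ be the closed unit ball of $\mathbb R^3$.

\begin{definition}\label{d:model}
Fix $0<\kappa<\pi$, a complex number $g\neq0$, and a smooth real function $a\not\equiv0$ supported in the interior of $B$. Fix a law on $\mathbb R$ with mean zero, variance one and all moments finite. For large $L$ let $\Lambda=\mathbb Z^3\cap LB$ and $n=|\Lambda|$, and let $(v_x)_{x\in\Lambda}$ be iid with this law. Define $n\times n$ matrices by
\[
G_{xy}=\frac{e^{i\kappa|x-y|}}{4\pi|x-y|}\quad(x\ne y),\qquad G_{xx}=g,\qquad V=L^{-1/2}\diag\big(a(x/L)v_x\big),
\]
and put $A=GV$.
\end{definition}

The condition $\kappa<\pi$ means more than two points per wavelength. The factor $L^{-1/2}$ makes the mean free path comparable to the size of the medium. Given a coupling $z\in\mathbb C$, the iteration for $(I-zA)\vec u=\vec b$ is
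\begin{equation}\label{e:iter}
\vec u_0=\vec 0,\qquad \vec u_k=zA\vec u_{k-1}+\vec b .
\end{equation}
It converges for all $\vec b$ exactly when $|z|\rho(A)<1$, where $\rho$ denotes the spectral radius. The estimate $\|A\|\le\|G\|\|V\|$ is of no use here, since even for bounded $v_x$ it gives only $O(L^{1/2})$.\footnote{$\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_p$ is the $\ell^p$ norm.}

\subsection{Halting criterion}
The residual of \eqref{e:iter} is $\vec b-(I-zA)\vec u_k=(zA)^k\vec b$. We use the residual halting time of \cite{ZT} and its worst-case upper bound.

\begin{definition}
For a unit vector $\vec b$ and $\epsilon>0$, let
\[
k^*_\epsilon=\min\{k:\|(zA)^k\vec b\|<\epsilon\},\qquad K^*_\epsilon=\min\{k:\|(zA)^k\|<\epsilon\}.
\]
A \emph{point source} is a vector $\vec b=G\vec e_y/\|G\vec e_y\|$ with $y\in\Lambda$.
\end{definition}

\section{Results}
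\subsection{Main theorem}
Put $q=a^2$, and let $\ell(X,Y)$ be the integral of $q$ along the segment from $X$ to $Y$ with respect to length.

\begin{definition}\label{d:transfer}
For $s\in\mathbb C$ define operators on $C(B)$ by
\[
(\cK_sf)(X)=\int_B\frac{e^{s\ell(X,Y)}}{16\pi^2|X-Y|^2}f(Y)\,dY,\qquad \cT_sf=\cK_s(qf).
\]
For real $s$ let $\mu(s)$ be the spectral radius of $\cT_s$. With $\gamma=|g|/\kappa$, let $t_*>0$ solve
\[
t_*\,\mu(\gamma t_*)=1,\qquad\text{and put}\qquad \rho_*=t_*^{-1/2}.
\]
\end{definition}
The function $\mu$ is positive, continuous and increasing by Lemma~\ref{l:transfer}, so $t_*$ exists and is unique. The operator $\cT_s$ is the integral operator of isotropic radiative transfer, with absorption for $s<0$ and gain for $s>0$. None of these objects depends on the law of $v_x$.

\begin{theorem}\label{t:main}
Let $A$ be as in Definition~\ref{d:model}. There are $c,C>0$ such that, for large $L$, the following hold with probability at least $1-L^{-c}$.
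\begin{enumerate}[(i)]
\item $|\rho(A)-\rho_*|\le L^{-c}$, and $\|A^k\|\le L^4(\rho_*+L^{-c})^k$ for all $k\ge0$.
\item For every point source $\vec b$ and all $0\le k\le L^c$,
\[
C^{-1}\rho_*^k(k+1)^{-1/4}\le\|A^k\vec b\|\le C\rho_*^k(k+1)^{-1/4}.
\]
\item Fix $z\neq0$, put $\varrho=|z|\rho_*$, and let $L$ be large depending on $z$. If $\varrho>1$, then \eqref{e:iter} diverges for all $\vec b$ outside a proper subspace. If $\varrho<1$, then it converges for all $\vec b$, and
\[
k^*_\epsilon=\frac{\log(1/\epsilon)-\frac14\log\log(1/\epsilon)}{\log(1/\varrho)}+O(1)
\]
uniformly over point sources and over $\exp(-L^{c/2})\le\epsilon\le1/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\rho(A)^k\le\|A^k\|$, part (i) also gives $K^*_\epsilon\sim\log(1/\epsilon)/\log(1/\varrho)$ when $0<\varrho<1$ and $\log(1/\epsilon)/\log L\to\infty$. The theorem does not decide the case $\varrho=1$, and it does not give the fluctuations of $\rho(A)$. We have not tried to optimize $c$.
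\end{remark}

The second theorem describes the spectrum in every direction. Define
\[
p(z)=|z|^2\mu\big(-\Im(gz^2)/\kappa\big),
\]
and let $\cD$ be the connected component of $0$ in $\{z\in\mathbb C:p(z)<1\}$.

\begin{theorem}\label{t:boundary}
Let $A$ be as in Definition~\ref{d:model}. Each of the following holds with probability tending to one.
\begin{enumerate}[(i)]
\item Given a compact subset of $\cD$, no eigenvalue $\lambda\ne0$ of $A$ has $1/\lambda$ in this set.
\item Given $z'\in\partial\cD$ and $\delta>0$, some eigenvalue $\lambda$ of $A$ satisfies $|1/\lambda-z'|<\delta$.
\item Given $z\in\cD$, for every point source and every $0<\epsilon\le1/3$, GMRES applied to $(I-zA)\vec u=\vec b$ reaches residual $\epsilon$ in at most $C_z\log(1/\epsilon)$ steps. The constant $C_z$ does not depend on $L$.
\end{enumerate}
\end{theorem}

\subsection{An example: lossless media}
Take $g=i\kappa/4\pi$, which is the limit of $i\Im G_{xy}$ as $|x-y|\to0$. With real $z$ this describes scatterers that conserve energy. Let $\ell_{\max}=\max\ell$. The number $z^2\ell_{\max}/4\pi$ is the optical thickness of the medium, that is, its largest width in mean free paths. In polar coordinates about $X$, the radial integral in $\cT_s1(X)$ is exact, and we find
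\[
\mu(s)\le\max\cT_s1\le\frac{e^{s\ell_{\max}}-1}{4\pi s},\qquad s\in\mathbb R\setminus\{0\}.
\]
Here $\gamma=1/4\pi$, so the critical optical thickness $t_*\ell_{\max}/4\pi$ is at least $\log 2$. By Theorem~\ref{t:main}, the Born series converges below the critical thickness and diverges above it.

For real $z$ the same bound gives $p(z)\le1-e^{-z^2\ell_{\max}/4\pi}<1$. Thus $\cD$ contains the whole real axis. By Theorem~\ref{t:boundary}, the eigenvalues of largest modulus lie near $\pm i\rho_*$, and at every fixed optical thickness GMRES needs a number of steps that is bounded in $L$.

\section{Lemmas and the proofs of Theorems~\ref{t:main} and \ref{t:boundary}}
We first study the transfer operator. We then control the resolvent of $A$ inside $\cD$, show that there are eigenvalues at the boundary, and combine these results. We abbreviate $a_x=a(x/L)$, and likewise for other functions on $B$. Couplings are confined to a fixed disc $|z|\le z_{\max}$, which may be as large as we like. To a pair of couplings we associate
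\begin{equation}\label{e:ts}
t=z_1\bar z_2,\qquad s=\alpha(z_1)+\overline{\alpha(z_2)},\qquad\text{where}\quad\alpha(z)=\frac{igz^2}{2\kappa}.
\end{equation}
If $z_1=z_2=z$, then $s$ is real and $t\mu(s)=p(z)$.

\subsection{The transfer operator}
For $\psi\in\{1,q\}$ put $H^\psi_{t,s}=(I-t\cT_s)^{-1}\cK_s\psi$.

\begin{lemma}\label{l:transfer}
The following hold uniformly for bounded $t,s$.
\begin{enumerate}[(a)]
\item For real $s$, $\mu(s)$ is a simple eigenvalue of $\cT_s$, larger in modulus than all others. It has an eigenfunction with $\varphi_s\ge c$ and $\|\varphi_s\|_{C^{1/2}}\le C$. The function $\mu$ is real analytic and $\mu'>0$.
\item If $|t|\mu(\Re s)<1$, then $I-t\cT_s$ is invertible and
\[
\|H^\psi_{t,s}\|_{C^{1/2}}\le\frac C{1-|t|\mu(\Re s)}.
\]
If moreover $t\ge0$ and $s$ is real, then $H^\psi_{t,s}\ge c/(1-t\mu(s))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Moving $X$ by $\delta$ changes the kernel of $\cK_s$ by $O(\delta\log(1/\delta))$ in $L^1(dY)$. So $\cK_s$ maps $L^\infty$ into $C^{1/2}$, and $\cT_s$ is an analytic family of compact operators. For real $s$, its nonzero eigenvalues and their multiplicities are those of $|a|\cK_s|a|$ on $L^2(\{q>0\})$. This is a compact self-adjoint operator with a strictly positive kernel. The Perron--Jentzsch theorem and analytic perturbation theory give (a). Here $\varphi_s=\cT_s\varphi_s/\mu(s)$ is positive on all of $B$, and $\mu'>0$ because the $s$-derivative of the kernel is positive.

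The kernel of $\cT_s$ is dominated by that of $\cT_{\Re s}$, and $|\cK_s\psi|\le C\varphi_{\Re s}$. For real $s$ also $\cK_s\psi\ge c\varphi_s$. Summing the geometric series gives the pointwise bounds in (b). The H\"older bound follows from $H^\psi_{t,s}=\cK_s(\psi+tqH^\psi_{t,s})$.
\end{proof}

Choose $z_*$ with $igz_*^2=|g|t_*$. Then $|z_*|^2=t_*$ and $p(z_*)=1$. Since $\Re s\le\gamma\max_j|z_j|^2$, we also have
\begin{equation}\label{e:disc}
|t|\mu(\Re s)\le |z_1z_2|/t_*\qquad\text{if }|z_1|,|z_2|\le|z_*|.
\end{equation}
In particular, $H^1_{t,s}$ is holomorphic in $(z_1,\bar z_2)$ for $|z_1|,|z_2|<|z_*|$.

\begin{lemma}\label{l:coef}
The coefficient $I_k(Y)$ of $z_1^k\bar z_2^k$ in $H^1_{t,s}(Y)$ is bounded above and below by positive constants times $t_*^{-k}(k+1)^{-1/2}$, uniformly in $k\ge0$ and $Y\in B$.
\end{lemma}
\begin{proof}
Write $z_1=\zeta_1z_*/|z_*|$ and $\bar z_2=\zeta_2\bar z_*/|z_*|$. Then $t=\zeta_1\zeta_2$ and $s=\gamma(\zeta_1^2+\zeta_2^2)/2$. The series in $\zeta_1,\zeta_2$ has nonnegative coefficients, and $I_k\ge\cT_0^k\cK_01>0$. So it suffices to treat large $k$. Taking $\zeta_{1,2}=t^{1/2}e^{\pm i\phi/2}$ and averaging gives
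\[
\sum_kI_kt^k=\frac1{2\pi}\int_{-\pi}^{\pi}H^1_{t,\,\gamma t\cos\phi}\,d\phi .
\]
For $|t|\le t_*$ and $u\in[-1,1]$ we have $|t|\mu(\gamma u\Re t)<1$, except at $(t,u)=\pm(t_*,1)$. At $(-t_*,-1)$ the operator $I-t\cT_{\gamma ut}=I+t_*\cT_{\gamma t_*}$ is invertible by Lemma~\ref{l:transfer}(a). Thus the only singular point of $H^1_{t,\gamma ut}$ in this compact set is $(t_*,1)$.

Near that point, $H^1_{t,\gamma ut}$ is an analytic function plus $r(t,u)/(1-t\mu(\gamma ut))$. Here $r$ is analytic, and $r(t_*,1)$ is a positive multiple of $\varphi_{\gamma t_*}$. The denominator has a simple real zero $t(u)$ with $t(1)=t_*$ and $t'(1)<0$. By Cauchy's formula, for some small $\delta,\delta'>0$,
\[
I_k=\int_{-\delta}^{\delta}r_1(\phi)\,t(\cos\phi)^{-k}\,d\phi+O\big((t_*+\delta')^{-k}\big),\qquad c\le r_1\le C.
\]
Since $t(\cos\phi)-t_*$ is comparable to $\phi^2$, the claim follows.
\end{proof}

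\subsection{The resolvent inside $\cD$}
Put $U=zV$ and $S=\diag(z^2q_w/L)$, so that $S=\E U^2$. Define the symmetric matrices
\[
R(z)=(I-GU)^{-1}G,\qquad M(z)=(I-gGS)^{-1}G .
\]
The deterministic matrix $M$ will approximate the entries of $R$.

\begin{lemma}\label{l:M}
For large $L$ and $|z|\le z_{\max}$, the matrix $M$ exists and
\[
\|M\|\le CL,\quad\|M\vec e_y\|\le CL^{1/2},\quad\|M\vec e_y\|_4\le C,\quad|M_{yy}-g|\le CL^{-1/2}.
\]
For $f\in C^{1/2}(B)$, with $s$ as in \eqref{e:ts},
\begin{equation}\label{e:riemann}
\frac1L\sum_xM_{wx}(z_1)\overline{M_{wx}(z_2)}f_x=(\cK_sf)(w/L)+O\big(L^{-1/2}\|f\|_{C^{1/2}}\big).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{a:1}. We now fix some conventions. Let $\theta>0$ be small and put
\[
\eta=L^{-1/8}.
\]
We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le L^{C_0\theta}Y$ for all large $L$, uniformly in all indices. Here $C_0$ is an absolute constant that may change from line to line. We choose $\theta$ so that $C_0\theta<10^{-3}$ for each of the finitely many $C_0$ that occur. An event has \emph{overwhelming probability} if it fails with probability $O(L^{-D})$ for every $D$.

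With overwhelming probability $|v_w|\le L^\theta$ for all $w$, and from now on we condition on this. The $v_w$ remain iid, and $|\E v_w|+|\E v_w^2-1|\le L^{-2}$. Define
\[
\Phi_z=\max\Big\{\eta^{-1}\max_{x,y}|R_{xy}-M_{xy}|,\ L^{-1/2-\theta}\max_y\|R\vec e_y\|\Big\},
\]
with $\Phi_z=\infty$ if $I-zA$ is singular. In the next three lemmas, $z_1,z_2$ are fixed and $\Phi=\max(\Phi_{z_1},\Phi_{z_2})$. Put $\Delta=\diag(R_{ww}-g)$. For either coupling, on $\{\Phi\le3\}$,
\begin{equation}\label{e:apriori}
|R_{xy}|\le C,\qquad|\Delta_w|\le C\eta,\qquad\|R\vec e_y\|\lesssim L^{1/2},\qquad\|R\vec e_y\|_4^2\lesssim\eta L^{1/2}.
\end{equation}
The last bound follows by applying $\|\cdot\|_4^2\le\|\cdot\|_\infty\|\cdot\|_2$ to $(R-M)\vec e_y$.

A prime denotes the value of a quantity after the single variable $v_w$ has been replaced by some $v_w'\in[-L^\theta,L^\theta]$. On $\{\Phi\le3\}$ the matrix $R'$ exists, and
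\begin{equation}\label{e:rank1}
R'_{xy}=R_{xy}+\tau_wR_{xw}R_{wy},\qquad\tau_w=\frac{U'_w-U_w}{1-(U'_w-U_w)R_{ww}}=O_*(L^{-1/2}).
\end{equation}
Write $\delta_wF=\sup_{v'_w}|F'-F|$, and let $\E_w$ be the expectation over $v_w$ alone.

\begin{definition}
A scalar or vector valued function $F$ of $v$ is \emph{regular} if, on $\{\Phi\le3\}$,
\[
|F|\lesssim1,\qquad\sum_w(\delta_wF)^2\lesssim1,\qquad\max_w\delta_wF\lesssim\eta .
\]
For vectors, $|\cdot|$ is the Euclidean norm.
\end{definition}

\begin{lemma}\label{l:regular}
For either coupling, $\eta^{-1}(R-M)_{xy}$, $\eta^{-1}\Delta_x$ and $L^{-1/2}R\vec e_y$ are regular. If the scalars $\phi_x$ and the vectors $\vec p,\vec r$ are regular, then so is $\sum_x\phi_xp_xr_x$.
\end{lemma}
\begin{proof}
By \eqref{e:rank1}, $\delta_wR_{xy}\lesssim L^{-1/2}|R_{xw}R_{wy}|$. By \eqref{e:apriori}, this is $O_*(L^{-1/2})$ and its squares sum to $O_*(\eta^2)$. Similarly $\delta_w(L^{-1/2}R\vec e_y)\lesssim L^{-1/2}|R_{wy}|$. This proves the first claim. For the second,
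\[
\delta_w\sum_x\phi_xp_xr_x\lesssim\sum_x|p_xr_x|\,\delta_w\phi_x+\delta_w\vec p+\delta_w\vec r .
\]
Now use $\sum_x|p_xr_x|\lesssim1$ and Minkowski's inequality in $w$.
\end{proof}

The next lemma needs information only where $\Phi$ is bounded, and its exceptional probability does not depend on $\Pp(\Phi>1)$. This is what makes a continuity argument possible.

\begin{lemma}\label{l:stein}
Let $F$ be a regular scalar. Suppose there are functions $X_w$ of $v$ such that, on $\{\Phi\le3\}$,
\begin{equation}\label{e:steinhyp}
F=\sum_w(X_w-\E_wX_w)+O_*(\eta),\qquad\sum_w(\delta_wX_w)^2\lesssim\eta^2 .
\end{equation}
Then $|F|\mathbf 1_{\{\Phi\le1\}}\lesssim\eta^{1/2}$ with overwhelming probability.
\end{lemma}
\begin{proof}
We may assume that $F$ and $X_w$ are real. By Lemma~\ref{l:regular}, $\Phi$ is a maximum of moduli of regular functions. Hence $\delta_w\Phi\lesssim\eta$ on $\{\Phi\le3\}$. At a given $v$ we have $\Phi=|F_0|$ for one of these functions, and then $(\Phi-\Phi')_+\le\delta_wF_0$. So the numbers $d_w=\delta_wF+\sup_{v_w'}(\Phi-\Phi')_+$ satisfy
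\[
\sum_wd_w^2\lesssim1,\qquad\max_wd_w\lesssim\eta\qquad\text{on }\{\Phi\le3\}.
\]

Let $\chi=\min\{1,(2-\Phi)_+\}$, $Y=\chi F$ and $Z=\chi Y^{2m-1}$, where $m\geq1$ is an integer and $Y=0$ if $\chi=0$. Then $\E Y^{2m}=\E FZ$. If $Z\ne0$, then $\Phi'\le3$ for every $w$ and $v'_w$. Taking $v'_w$ to be an independent copy of $v_w$ and using exchangeability twice,
\begin{align*}
\big|\E(X_w-\E_wX_w)Z\big|&=\tfrac12\big|\E(X_w-X_w')(Z-Z')\big|\\
&\le\E\big[\delta_wX_w\,|Z-Z'|\,\mathbf 1_{\{\Phi'\le\Phi\le3\}}\big].
\end{align*}
On the last event $|\chi-\chi'|\le d_w$ and $|Y-Y'|\lesssim d_w\lesssim\eta$. Since $|Y|\lesssim1$, it follows that
\[
|Z-Z'|\le C_mL^{C_0\theta}d_w\big(|Y|+L^{C_0\theta}\eta\big)^{2m-2},
\]
with $C_0$ independent of $m$. Sum over $w$, and apply \eqref{e:steinhyp} and the Cauchy--Schwarz inequality:
\[
\E Y^{2m}\le C_mL^{C_0\theta}\eta\,\E\big(|Y|+L^{C_0\theta}\eta\big)^{2m-2}.
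\]
By H\"older's inequality, $(\E Y^{2m})^{1/2m}\le C_mL^{C_0\theta}\eta^{1/2}$. As $m$ is arbitrary, Markov's inequality finishes the proof.
\end{proof}

In the following lemma $R,M,S,\Delta$ are evaluated at $z_1$, and $\widehat R$ is the entrywise complex conjugate of $R(z_2)$.

\begin{lemma}\label{l:three}
Let $\vec h$ and $(f_x)$ be deterministic with $\|\vec h\|\lesssim1$ and $\max_x|f_x|\lesssim1$. Put $N=MS\Delta M$ and $J_w=L^{-1}\sum_xM_{wx}f_x\widehat R_{xw}$. With overwhelming probability, either $\Phi>1$, or for all $x,y$
\begin{align}
L^{-1/2}\,\vec h^T(R-M)\vec e_y&=O_*(\eta^{1/2}),\label{e:iso}\\
(R-M-N)_{xy}&=O_*(\eta^{3/2}),\label{e:entry}\\
\frac1L\sum_w(f_w-tq_wJ_w)R_{wy}\widehat R_{wy}-J_y&=O_*(\eta^{1/2}).\label{e:T}
\end{align}
\end{lemma}
\begin{proof}
We work on $\{\Phi\le3\}$ and verify the hypotheses of Lemma~\ref{l:stein} three times. Fix $y$ and put $\xi_w=(U_w-gS_w)R_{wy}$. The resolvent identity reads
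\begin{equation}\label{e:res}
(R-M)_{xy}=\sum_wM_{xw}\xi_w .
\end{equation}
By \eqref{e:rank1},
\[
\xi'_w=\big(U'_w-gS_w+U'_w(U'_w-U_w)R_{ww}+O_*(L^{-3/2})\big)R_{wy}.
\]
Therefore
\begin{equation}\label{e:xi}
|\xi'_w|\lesssim L^{-1/2}|R_{wy}|,\qquad\E_w\xi_w=\big(S_w\Delta_w+O_*(L^{-3/2})\big)R_{wy}.
\end{equation}
For $X_w=c_w\xi_w$, and with $\E'$ denoting the expectation over an independent copy $v'_w$,
\begin{equation}\label{e:cxi}
\begin{aligned}
\E_wX_w&=c_w\E_w\xi_w+\E'\big[(c'_w-c_w)\xi'_w\big],\\
\delta_wX_w&\lesssim L^{-1/2}(|c_w|+\delta_wc_w)|R_{wy}|.
\end{aligned}
\end{equation}
Call $(c_w)$ \emph{flat} if $\|c\|_2\lesssim L^{1/2}$ and $\|c\|_\infty\lesssim1$. For flat coefficients,
\begin{equation}\label{e:flat}
\sum_w|c_w\E_w\xi_w|\lesssim\eta,\qquad L^{-1/2}\Big(\sum_w|c_wR_{wy}|^2\Big)^{1/2}\lesssim\eta .
\end{equation}
The first bound follows from \eqref{e:xi} and Cauchy--Schwarz. For the second, split $R=M+(R-M)$, which gives the bound $L^{-1/2}(\|c\|_4\|M\vec e_y\|_4+3\eta\|c\|_2)$.

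\emph{Proof of \eqref{e:iso}.} The left side is regular. By \eqref{e:res} it equals $\sum_wc_w\xi_w$ with $c=L^{-1/2}M\vec h$. These coefficients are deterministic, and flat by Lemma~\ref{l:M}. So \eqref{e:steinhyp} follows from \eqref{e:cxi} and \eqref{e:flat}.

\emph{Proof of \eqref{e:entry}.} The function $F=\eta^{-1}(R-M-N)_{xy}$ is regular by Lemma~\ref{l:regular}. Let $X_w=\eta^{-1}(M_{xw}+N_{xw})\xi_w$. By \eqref{e:res},
\[
\sum_wX_w=\eta^{-1}\big(R-M+MS\Delta(R-M)\big)_{xy}=F+\eta^{-1}(MS\Delta R)_{xy}.
\]
Consider first the part with coefficients $\eta^{-1}M_{xw}$. By \eqref{e:xi}, its conditional means sum to
\[
\eta^{-1}(MS\Delta R)_{xy}+O_*(\eta^{-1}L^{-1/2}).
\]
Its oscillations $\delta_w$ have $\ell^2$ norm
\[
O_*\big(\eta^{-1}L^{-1/2}\|M\vec e_x\|_4\|R\vec e_y\|_4\big)=O_*(\eta^{-1}L^{-1/4})=O_*(\eta).
\]
The remaining coefficients $c_w=\eta^{-1}N_{xw}$ are flat, because $\|S\Delta\|\le C\eta/L$. By \eqref{e:rank1},
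\[
\delta_wc_w\lesssim\eta^{-1}L^{-3/2}\sum_j|M_{xj}|\,W_{jw},\qquad W_{jw}=|R_{jw}|^2|M_{jw}| .
\]
The matrix $W$ is symmetric, and its row sums are at most $\|R\vec e_w\|_2\|R\vec e_w\|_4\|M\vec e_w\|_4\lesssim L^{3/4}$. Thus $\|W\|\lesssim L^{3/4}$, and
\[
\sum_wL^{-1/2}|R_{wy}|\,\delta_wc_w\lesssim\eta^{-1}L^{-2}\cdot L^{1/2}L^{3/4}L^{1/2}=\eta .
\]
Together with \eqref{e:cxi} and \eqref{e:flat}, this verifies \eqref{e:steinhyp}.

\emph{Proof of \eqref{e:T}.} By Lemma~\ref{l:regular}, the $J_w$ are regular, and hence so is the left side $F$ of \eqref{e:T}. Take $c_w=L^{-1}\sum_xM_{wx}f_x\widehat R_{xy}$. These coefficients are flat, and \eqref{e:res} gives
\[
\sum_wc_w\xi_w=\frac1L\sum_xf_xR_{xy}\widehat R_{xy}-J_y .
\]
By \eqref{e:rank1} at the coupling $z_2$,
\[
c'_w-c_w=\big(\bar z_2L^{-1/2}a_w(v'_w-v_w)+O_*(L^{-1})\big)J_w\widehat R_{wy}.
\]
In particular $\delta_wc_w\lesssim L^{-1/2}$, so the second condition in \eqref{e:steinhyp} holds. Moreover,
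\[
\E'\big[(c'_w-c_w)\xi'_w\big]=\big(tq_wJ_w/L+O_*(L^{-3/2})\big)R_{wy}\widehat R_{wy}.
\]
The error terms sum to $O_*(L^{-1/2})$. With \eqref{e:cxi} and \eqref{e:flat}, this gives the first condition.
\end{proof}

Let $\cD_L$ be the connected component of $0$ in $\{|z|\le z_{\max}:p(z)\le1-L^{-\theta}\}$. Any compact subset of $\cD$ lies in $\cD_L$ once $z_{\max}$ and $L$ are large.

\begin{proposition}\label{p:law}
With overwhelming probability, $\Phi_z\le1/2$ for all $z\in\cD_L$, and
\begin{equation}\label{e:law}
\Big|\frac1L\sum_x\psi_xR_{xy}(z_1)\overline{R_{xy}(z_2)}-H^\psi_{t,s}(y/L)\Big|\le L^{-1/20}
\end{equation}
for $\psi\in\{1,q\}$, all $y\in\Lambda$, and all $z_1,z_2\in\cD_L$ with $|t|\mu(\Re s)\le1-L^{-\theta}$.
\end{proposition}
\begin{proof}
Fix such a pair $z_1,z_2$. We first argue on $\{\Phi\le1\}$, outside the exceptional events of Lemma~\ref{l:three}. Let $H=H^\psi_{t,s}$ and $f=\psi+tqH$. Then $\cK_sf=H$, and $\|f\|_{C^{1/2}}\lesssim1$ by Lemma~\ref{l:transfer}. Apply \eqref{e:iso} at the coupling $z_2$, with $h_x=L^{-1/2}\overline{M_{wx}(z_1)f_x}$, and then apply \eqref{e:riemann}. This gives $J_w=H(w/L)+O_*(\eta^{1/2})$. Substituting into \eqref{e:T} shows that the left side of \eqref{e:law} is $O_*(L^{-1/16})$.

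Now let $z_1=z_2=z$. Taking $\psi=1$ and using Lemma~\ref{l:transfer}(b), we obtain
\begin{equation}\label{e:improve}
\|R\vec e_y\|^2\le CL^{1+\theta}.
\end{equation}
The diagonal case of \eqref{e:entry} reads
\[
\Delta_x=\sum_jM_{xj}^2S_j\Delta_j+O_*(\eta^{3/2}).
\]
Let $\varphi=\varphi_s$. By \eqref{e:riemann},
\[
\sum_j|M_{xj}|^2|S_j|\varphi_j=p(z)\varphi_x+O(L^{-1/2})\le(1-L^{-\theta}/2)\varphi_x .
\]
At a site that maximizes $|\Delta_x|/\varphi_x$, these two relations give $\max_x|\Delta_x|\lesssim\eta^{3/2}$. Hence $|N_{xy}|\lesssim\eta^{3/2}$, and then $|R_{xy}-M_{xy}|\lesssim\eta^{3/2}$ by \eqref{e:entry}. With \eqref{e:improve}, we have shown that for each $z\in\cD_L$, with overwhelming probability,
\begin{equation}\label{e:gap}
\Phi_z\le1\quad\Longrightarrow\quad\Phi_z\le1/4 .
\end{equation}

By a union bound, \eqref{e:gap} holds simultaneously on an $L^{-10}$-net in $\cD_L$. If $\Phi_z\le1$, then $\|R(z)\|\le L^3$, and we always have $\|V\|\le1$. For $|z'-z|\le L^{-10}$ the matrix $R(z')=(I-(z'-z)R(z)V)^{-1}R(z)$ therefore exists and is within $2L^{-4}$ of $R(z)$. Also $\|M(z')-M(z)\|\le CL|z'-z|$. Thus $|\Phi_{z'}-\Phi_z|\le L^{-3}$.

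It follows that $\{z\in\cD_L:\Phi_z\le1/2\}$ contains every point of $\cD_L$ within $L^{-10}$ of any of its points. It contains $0$, where $R=M=G$. By connectedness it is all of $\cD_L$. Finally, the first paragraph applies on an $L^{-10}$-net of admissible pairs $(z_1,z_2)$. Both terms in \eqref{e:law} change by $O(L^{-1})$ between a pair and the nearest point of the net.
\end{proof}

\subsection{Eigenvalues at the boundary}
We use the following case of \cite[Theorem 1.6]{MNV}, stated after an affine change of variables.

\begin{lemma}\label{l:LO}
Let $Q$ be a real multilinear polynomial of degree two in independent uniform $\{0,1\}$ variables. Suppose that $r\ge2$ of its quadratic monomials involve pairwise disjoint variables and have coefficients of modulus at least $1$. Then $\Pp(Q\in I)\le Cr^{-1/10}$ for every interval $I$ of length $1$.
\end{lemma}

\begin{proposition}\label{p:zero}
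Suppose that the disc $|z-z_0|<r$ lies in $\cD$, and that $p(z_\dagger)=1$ at a point $z_\dagger$ of its boundary. There is $c>0$ such that, with probability at least $1-L^{-c}$ for large $L$, $\det(I-zA)$ has a zero with $|z-z_0|\le r+L^{-c}$.
\end{proposition}
\begin{proof}
Use the coordinate $\zeta$ given by $z=z_0+(z_\dagger-z_0)\zeta$. The function $p$ is real analytic. \L ojasiewicz's inequality \cite{Loj} states that, on a compact set, a real analytic function is bounded below in modulus by a constant times a power of the distance to its zero set. So for some $\nu\ge1$,
\[
c(1-|\zeta|)^\nu\le1-p(z)\le C|1-\zeta|\qquad(|\zeta|\le1).
\]
Let $m=\lfloor L^{\theta/(2\nu(\nu+2))}\rfloor$, $d=m^{-\nu-2}$ and $\zeta_0=1-d$. Then $m,d^{-1}\le L^\theta$, and the disc $|\zeta|\le1-d/2$ lies in $\cD_L$ for large $z_{\max}$ and $L$. For $f=\sum_kf_k\zeta^k$ holomorphic near $\{|\zeta|\le\zeta_0\}$, define
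\[
\Pi f=\sum_{k\ge m}f_k\zeta_0^k .
\]
Cauchy's formula on the circle $|\zeta|=1-1/m$ gives
\begin{equation}\label{e:Pi}
|\Pi f-f(\zeta_0)|\le Cm\int_0^{2\pi}\big|f\big((1-1/m)e^{i\phi}\big)\big|\,d\phi .
\end{equation}

Let $\mathcal N$ be the set of $v$ for which $\det(I-zA)$ has no zero with $|\zeta|\le1+m^{-1/2}$. We must show that $\Pp(\mathcal N)\le L^{-c}$. Put $\mathcal Z(v)=\Pi\log\det(I-zA)$ whenever there is no zero with $|\zeta|\le\zeta_0$. The determinant is a polynomial of degree at most $n$, so factoring it gives
\begin{equation}\label{e:small}
|\mathcal Z(v)|\le n\sum_{k\ge m}(1+m^{-1/2})^{-k}\le L^{-4}\qquad(v\in\mathcal N).
\end{equation}
We will show that $\mathcal Z$ is rarely this small.

\emph{Step 1: many pairs of sites interact.} Suppose that $v$ satisfies the conclusions of Proposition~\ref{p:law}. For $x\neq y$ put $\beta_{xy}=a_xa_y\Pi(z^2R_{xy}^2)$. By \eqref{e:apriori} and \eqref{e:Pi},
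\[
|\beta_{xy}|\lesssim1,\qquad\sum_x|\beta_{xy}|\lesssim L .
\]
By \eqref{e:law} and Lemma~\ref{l:transfer}(b), $L^{-1}\sum_xq_x|R_{xy}|^2$ is at least $c/d$ at $\zeta_0$, and at most $Cm^\nu$ on $|\zeta|=1-1/m$. Since $z_\dagger\ne0$, \eqref{e:Pi} yields
\[
\frac1L\sum_xq_x\big|\Pi(z^2R_{xy}^2)\big|\ge cm^{\nu+2}-Cm^{\nu+1}\ge1 .
\]
The term $x=y$ is negligible. Multiply by $|a_y|$, sum over $y$, and use $q\le C|a|$. This gives $\sum_{x\ne y}|\beta_{xy}|\ge cL^4$.

There are $O(L^6)$ pairs, so those with $|\beta_{xy}|$ below a small constant times $L^{-2}$ contribute at most half of this sum. Hence there is a power of two $h$, with $cL^{-2}\le h\lesssim1$, such that the graph $\mathcal G$ with edge set $\{xy:h\le|\beta_{xy}|<2h\}$ has at least $L^{4-\theta}/h$ edges. All its degrees are $O_*(L/h)$. Let $\mathcal E_h$ be the event that the conclusions of Proposition~\ref{p:law} hold and that the graph at level $h$ has this many edges. Only $O(\log L)$ values of $h$ occur, and we now fix one.

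\emph{Step 2: resampling a sparse set.} Let $K=L^{1/10}$. Let $\cS\subset\Lambda$ contain each site independently with probability $\pi_h=Kh^{1/2}L^{-2}$, and let $\tilde v$ be a copy of $v$. We take $v,\tilde v,\cS$ to be independent. Let $R^\cS$ be the restriction of $R$ to $\cS\times\cS$, with its diagonal set to zero. We claim that, conditionally on any $v\in\mathcal E_h$, the following hold with probability $1-O(L^{-\theta})$.
\begin{enumerate}[(a)]
\item The set $\cS$ contains at least $L^{-C_0\theta}K$ disjoint edges of $\mathcal G$, all of whose endpoints satisfy $|\tilde v_x-v_x|\ge c$.
\item The Hilbert--Schmidt norm satisfies $\|R^\cS\|_{\rm HS}^2\lesssim K^2h$ for all $|\zeta|\le\zeta_0$.
\end{enumerate}
Let $e_1$ count the edges of $\mathcal G$ inside $\cS$, and let $e_2$ count the pairs of such edges that share a vertex. Then
\[
L^{-\theta}K^2\le\E e_1\lesssim K^2,\qquad\E e_2\lesssim K^2\pi_hL/h\lesssim K^3,
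\]
and $\operatorname{Var}e_1\le\E e_1+2\E e_2$. By the inequalities of Chebyshev and Markov, with the required probability $e_1$ is within a factor two of its mean and $e_2\lesssim K^3$. Tur\'an's theorem, applied to the line graph, gives at least $e_1^2/(e_1+2e_2)\ge L^{-C_0\theta}K$ disjoint edges. The law of $v_x$ is not a point mass, so $\Pp(|\tilde v_x-u|\ge c)\ge c$ for all real $u$. Chebyshev's inequality now gives (a).

On $|\zeta|=1-d/2$ the conditional mean of $\|R^\cS\|^2_{\rm HS}$ is $O_*(\pi_h^2L^4)=O_*(K^2h)$. This function of $\zeta$ is subharmonic, so on $|\zeta|\le\zeta_0$ it is at most $C/d$ times its average over that circle. Markov's inequality gives (b).

\emph{Step 3: expansion of the determinant.} Assume that $v\in\mathcal E_h$ and that (a) and (b) hold. For $\varepsilon\in\{0,1\}^\cS$, let $v^\varepsilon$ be obtained from $v$ by replacing $v_x$ with $\tilde v_x$ wherever $\varepsilon_x=1$. Let $A^\varepsilon$ be the corresponding matrix. Put
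\[
\omega_x=zL^{-1/2}a_x(\tilde v_x-v_x),\qquad W=\diag\Big(\frac{\varepsilon_x\omega_x}{1-\omega_xR_{xx}}\Big)R^\cS .
\]
Then
\[
\det(I-zA^\varepsilon)=\det(I-zA)\,\det(I-W)\prod_{x\in\cS}(1-\omega_xR_{xx})^{\varepsilon_x}.
\]
For $|\zeta|\le\zeta_0$ we have $\|W\|_{\rm HS}\lesssim L^{-1/2}Kh^{1/2}$, which tends to zero. So no factor vanishes there. As $W$ has zero diagonal,
\[
\log\det(I-W)=-\tfrac12\operatorname{tr}W^2+O(\|W\|_{\rm HS}^3).
\]
Dropping the denominators $1-\omega_xR_{xx}$ in $\operatorname{tr}W^2$ costs $O_*(L^{-3/2}K^2h)$. The cubic remainder is $O_*(L^{-3/2}K^3h)$. Applying $\Pi$ and using \eqref{e:Pi}, we find
\[
\mathcal Z(v^\varepsilon)=\mathcal A(\varepsilon)-\frac1L\sum_{\{x,y\}\subset\cS}\varepsilon_x\varepsilon_y(\tilde v_x-v_x)(\tilde v_y-v_y)\beta_{xy}+O_*(L^{-6/5}h),
\]
where $\mathcal A$ is affine in $\varepsilon$.

By (a), the real or the imaginary part of this quadratic polynomial has at least $L^{-C_0\theta}K$ disjoint monomials with coefficients of modulus at least $ch/L$. Both the remainder and $L^{-4}$ are $o(h/L)$. Lemma~\ref{l:LO} and \eqref{e:small} therefore give
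\begin{equation}\label{e:thin}
2^{-|\cS|}\,\#\{\varepsilon:v^\varepsilon\in\mathcal N\}\le L^{-1/200}.
\end{equation}

\emph{Step 4: symmetrization.} Let $\mathcal H$ be the event that $(v,\tilde v,\cS)$ satisfies \eqref{e:thin}. We have shown that $\Pp(\mathcal E_h\setminus\mathcal H)=O(L^{-\theta})$. Fix $\cS$ and $\varepsilon$, and exchange $v_x$ with $\tilde v_x$ wherever $\varepsilon_x=1$. This preserves the joint law and the event $\mathcal H$, and it sends $v$ to $v^\varepsilon$. Averaging over $\varepsilon$,
\[
\Pp(v\in\mathcal N,\ \mathcal H)=\E\Big[\mathbf 1_{\mathcal H}\,2^{-|\cS|}\#\{\varepsilon:v^\varepsilon\in\mathcal N\}\Big]\le L^{-1/200}.
\]
Thus $\Pp(\mathcal N\cap\mathcal E_h)=O(L^{-\theta})$. The $O(\log L)$ events $\mathcal E_h$ cover an event of overwhelming probability, so the proof is complete.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{t:main}]
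Let $r_L^2=t_*(1-L^{-\theta})$. By \eqref{e:disc}, the disc $|z|\le r_L$ lies in $\cD_L$, and \eqref{e:law} applies to all pairs of its points. In particular $I-zA$ is invertible there, so $\rho(A)\le1/r_L$. On this disc
\[
R(z)=\sum_{k\ge0}z^kA^kG,\qquad\|R(z)V\|\le L^3,
\]
and Cauchy's estimate gives $\|A^{k+1}\|\le L^3r_L^{-k}$. Proposition~\ref{p:zero}, with $z_0=0$ and $z_\dagger=z_*$, gives the lower bound on $\rho(A)$. After decreasing $c$, this proves (i).

Extract the coefficient of $z_1^k\bar z_2^k$ from \eqref{e:law}, with $\psi=1$, by integrating over $|z_1|=|z_2|=r_L$:
\[
\big|L^{-1}\|A^kG\vec e_y\|^2-I_k(y/L)\big|\le L^{-1/20}r_L^{-2k}.
\]
For $k\le L^\theta$ the right side is at most $CL^{-1/20}t_*^{-k}$. By Lemma~\ref{l:coef} this is $o(I_k)$. Dividing by the case $k=0$ proves (ii).

The convergence and divergence statements in (iii) follow from (i). Let $\varrho<1$. By (ii), the residual is comparable to $\varrho^k(k+1)^{-1/4}$ for $k\le L^c$. This sequence decreases at least geometrically. So $k^*_\epsilon$ is within $O(1)$ of the real solution of $\varrho^k(k+1)^{-1/4}=\epsilon$, provided that this solution is $o(L^c)$. That is the case in the stated range of $\epsilon$, and solving for $k$ gives the formula.
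\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:boundary}]
Part (i) is contained in Proposition~\ref{p:law}. For (ii), choose $z_0\in\cD$ with $|z_0-z'|<\delta/3$. Apply Proposition~\ref{p:zero} with $r=\operatorname{dist}(z_0,\partial\cD)<\delta/3$, noting that $p=1$ on $\partial\cD$.

For (iii) we use the classical re-expansion of a power series by a conformal map. Let $\phi$ map a neighborhood of the closed unit disc conformally into $\cD$, with $\phi(0)=0$ and $\phi(w_0)=z$ for some $|w_0|<1$. Such a map is obtained from the Riemann map of a simply connected subdomain containing $0$ and $z$. Put $\vec y(w)=(I-\phi(w)A)^{-1}\vec b$. By \eqref{e:law} and Lemma~\ref{l:transfer}, $\vec y$ is holomorphic and bounded independently of $L$ on the closed unit disc. On the unit circle, $A\vec y=(\vec y-\vec b)/\phi$ is bounded as well. Hence the Taylor coefficients of $(I-zA)\vec y(w)$ are bounded, and this function equals $\vec b$ at $w_0$.

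Let $\vec y_k$ be the Taylor polynomial of $\vec y$ of degree $k-1$, evaluated at $w_0$. Then $\|\vec b-(I-zA)\vec y_k\|\le C|w_0|^k$. Since $\phi(0)=0$, the vector $\vec y_k$ lies in the span of $\vec b,A\vec b,\dots,A^{k-1}\vec b$. GMRES, started from zero, minimizes the residual over a space containing $\vec y_k$.
\end{proof}

\appendix
\section{The averaged Green's function}\label{a:1}
We prove Lemma~\ref{l:M} by showing that $M$ is close to
\[
M^0_{xy}=G_{xy}\,e^{\alpha\ell(x/L,\,y/L)},\qquad\alpha=\alpha(z).
\]
Write $\langle x\rangle=1+|x|$. For matrices on $\Lambda$ put
\[
\|E\|_*=\max_{x,y}\langle x-y\rangle|E_{xy}|+L^{-1}\|E\| .
\]
This norm is unchanged by multiplication with unitary diagonal matrices. Multiplication by a matrix with entries $O(\langle x-y\rangle^{-10})$ increases it by at most a constant factor.

\begin{lemma}\label{l:radial}
Let $E_{xy}=e^{i\kappa r}\beta(r)/r$ for $r=|x-y|\ne0$, and let $|E_{xx}|\le1$. If $|\beta^{(j)}(r)|\le r^{-j}$ for $j\le3$ and $1/2\le r\le4L$, then $\|E\|_*\le C$.
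\end{lemma}
\begin{proof}
Only the operator norm needs proof, and we may ignore the diagonal. Multiply $\beta$ by a smooth cutoff that equals one on $[1,2L]$ and vanishes outside $[1/2,4L]$, preserving the derivative bounds up to a constant. The Fourier transform of the kernel on $\mathbb R^3$ is then
\[
4\pi\int e^{i\kappa r}\beta(r)\frac{\sin(|\xi|r)}{|\xi|}\,dr .
\]
It is $O(L)$ for $\kappa/2\le|\xi|\le2\pi$. Three integrations by parts show that it is $O(|\xi|^{-4})$ for $|\xi|\ge2\pi$. They also show that it is $O(1)$ for $|\xi|\le\kappa/2$, if we write $\sin(|\xi|r)/|\xi|=\frac r2\int_{-1}^1e^{iu|\xi|r}du$. By Poisson summation, the symbol of the lattice convolution is $O(L)$.
\end{proof}

\begin{lemma}\label{l:compose}
Let $b=\pm1/2$, and let $f$ be smooth and supported in $B$. Put $X=x/L$, $Y=y/L$ and $W_u=(1-u)X+uY$. Then
\[
\sum_wG_{xw}f(w/L)e^{ib|w-y|/L}G_{wy}=\frac{ie^{i\kappa|x-y|}}{8\pi\kappa}\int_0^1f(W_u)e^{ib|W_u-Y|}\,du+E_{xy},
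\]
where $\|E\|_*\le C\|f\|_{C^{j_0}}$ for an absolute integer $j_0$.
\end{lemma}
\begin{proof}
Let $\Gamma_k(x)=e^{ik|x|}/(4\pi|x|)$ and $\kappa'=\kappa+b/L$. Off the diagonal, the two kernels in the sum are $\Gamma_\kappa$ and $\Gamma_{\kappa'}$. Both matrices have bounded $\|\cdot\|_*$ norm by Lemma~\ref{l:radial}.

Since $\kappa<\pi$, we can choose $\phi\in C_c^\infty((-\pi,\pi)^3)$ equal to one near $\{|\xi|\le\kappa\}$. For $k$ near $\kappa$ with $\Im k\ge0$, put $\Gamma_k^\flat=\phi(-i\nabla)\Gamma_k$. These functions are uniformly bounded and depend continuously on $k$. The Fourier transform of $\Gamma_k-\Gamma_k^\flat$ is the smooth symbol $(1-\phi)/(|\xi|^2-k^2)$, so this difference is $O(|x|^{-10})$ for $|x|\ge1$. We may therefore replace the two kernels by $\Gamma^\flat_\kappa$ and $\Gamma^\flat_{\kappa'}$, including on the diagonal, at an admissible cost.

Write $f(W)=\int\hat f(P)e^{iP\cdot W}dP$, and let the sum run over all $w\in\mathbb Z^3$. Cut $\hat f$ off smoothly to $|P|\le L^{1/2}$. This changes $f$ by $O(L^{-10}\langle W\rangle^{-4}\|f\|_{C^{j_0}})$, which is negligible on both sides.

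Temporarily replace $\kappa,\kappa'$ by $k=\kappa+i\epsilon$ and $k'=\kappa'+i\epsilon$, and put $\sigma=P/L$. The function $\Gamma_k^\flat(x-w)e^{i\sigma\cdot w}\Gamma^\flat_{k'}(w-y)$ of $w$ has Fourier support in $(-2\pi,2\pi)^3$. So its lattice sum equals its integral, which is
\[
\int e^{i(\xi+\sigma)\cdot x-i\xi\cdot y}\frac{\phi(\xi+\sigma)\phi(\xi)}{(|\xi+\sigma|^2-k^2)(|\xi|^2-k'^2)}\frac{d\xi}{(2\pi)^3}.
\]
Replacing the numerator by $1$ changes this by $O(\langle x-y\rangle^{-10})$, uniformly in $\epsilon$ and $P$, because the difference is a smooth symbol of order $-4$. Now use Feynman's identity $(A_1A_2)^{-1}=\int_0^1(uA_1+(1-u)A_2)^{-2}du$ and complete the square. The inverse Fourier transform of $(|\xi|^2-k^2)^{-2}$ is $ie^{ik|x|}/(8\pi k)$. So the integral with numerator $1$ equals
\[
\int_0^1e^{iP\cdot W_u}\frac{ie^{ik_ur}}{8\pi k_u}\,du,\qquad k_u^2=uk^2+(1-u)k'^2-u(1-u)|\sigma|^2,
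\]
where $r=|x-y|$.

Integrate against the truncated $\hat f$ and let $\epsilon\to0$, using dominated convergence in the lattice sum. Then $k_u$ is real, and
\[
k_u=\kappa+(1-u)b/L+O(\langle P\rangle^2/L^2),\qquad\langle P\rangle^2\le CL .
\]
Consequently
\[
\frac{e^{ik_ur}}{k_u}-\frac{e^{i\kappa r+i(1-u)br/L}}\kappa=\frac{e^{i\kappa r}}r\beta(r),
\]
with $|\beta^{(j)}(r)|\le C\langle P\rangle^2L^{-j}$ for $r\le4L$ and $j\le3$. By Lemma~\ref{l:radial}, this difference has $\|\cdot\|_*$ norm $O(\langle P\rangle^2)$, which is integrable against $|\hat f|$. Since $(1-u)r/L=|W_u-Y|$, the remaining term is the stated one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:M}]
With $r=|W-Y|$, the function $\ell(W,Y)$ is $r$ times a smooth function. Hence
\[
e^{\alpha\ell}=\sum_\pm e^{\pm ir/2}F_\pm,\qquad F_\pm=\frac{\cosh(\alpha\ell)}{2\cos(r/2)}\pm\frac{\sinh(\alpha\ell)}{2i\sin(r/2)},
\]
where the $F_\pm$ are smooth near $B\times B$, being even in $r$. Cut them off outside a neighborhood of $B\times B$. Expanding in a Fourier integral in both variables, Lemma~\ref{l:radial} gives $\|M^0\|_*\le C$. Expanding in $Y$ only, Lemma~\ref{l:compose} gives
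\[
(gGSM^0)_{xy}=\frac{\alpha e^{i\kappa|x-y|}}{4\pi L}\int_0^1q(W_u)e^{\alpha\ell(W_u,Y)}\,du+E^0_{xy},\qquad\|E^0\|_*\le C/L .
\]
We have $\frac d{du}\ell(W_u,Y)=-|X-Y|q(W_u)$. So the main term equals $M^0_{xy}-G_{xy}$ for $x\ne y$, and it is $O(1/L)$ for $x=y$. Thus
\[
(I-gGS)M^0=G+E,\qquad\|E\|_*\le C/L .
\]
It follows that $(I-gGS)(I+gM^0S)=I+gES$. Here $\|ES\|\le C/L$ and $\|M^0S\|\le C$. Therefore $I-gGS$ has an inverse of bounded norm, and $\|M\|\le CL$. Moreover $M^0-M=(I-gGS)^{-1}E$, so
\[
\|(M^0-M)\vec e_y\|\le C\|E\vec e_y\|\le CL^{-1/2}.
\]
Since $|M^0_{xy}|\le C/\langle x-y\rangle$ and $M^0_{yy}=g$, the other three bounds follow.

Finally, replacing $M$ by $M^0$ in \eqref{e:riemann} costs $O(\|f\|_\infty/L)$. What remains is a Riemann sum of mesh $1/L$ for $(\cK_sf)(w/L)$. The variation of the kernel and the boundary cells contribute $O(L^{-1}\log L)\|f\|_\infty$. The variation of $f$ contributes $O(L^{-1/2}\|f\|_{C^{1/2}})$.
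\end{proof}

\end{document}
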